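# Exact Recovery of Many Convex Clusters Without a Geodesic Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bressan, Cesa-Bianchi, Lattanzi and Paudice showed that $k$ clusters in a finite semimetric space can be recovered with few oracle queries when they are geodesically convex with a margin $\gamma>0$. The margin is a strong requirement, since it allows two clusters to touch only in a region of diameter less than $2/\gamma$. We remove it, for any number of clusters. If $n$ points are partitioned into $k$ geodesically convex clusters with local metric margin $\beta$, then the partition can be recovered exactly with
$$\big(k\,(2/\beta)^{\operatorname{dens}(X)}\big)^{O((\log\log n)^2)}\cdot 2^{O((\log\log n)^4)}$$
seed queries, where $\operatorname{dens}(X)$ is the density dimension. The bound is quasi-polynomial in $k$ and $\log n$. It follows from a theorem about arbitrary graphs: the convex sets whose complement is a union of $k$ convex sets have VC dimension quasi-polynomial in $k$, $\log n$ and the clique number. We also show that, without the geodesic margin, same-cluster queries alone cannot beat $\Omega(n)$, even for two clusters in constant dimension.

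## 1 Introduction

In semi-supervised active clustering (Ashtiani et al., 2016), an algorithm sees $n$ points and their distances, and must reconstruct a hidden partition into $k$ clusters by querying an oracle. The goal is to identify geometric conditions under which few queries suffice.

Bressan et al. (2021a) proposed a condition that applies to every finite semimetric space. Join two points when their distance is at most $\varepsilon$. Points in different clusters must be more than $\beta\varepsilon$ apart, and each cluster must be connected. Moreover, a cluster must contain every simple path between two of its points that is at most $1+\gamma$ times as long as a shortest one. Given one point per cluster, their algorithm has query bound $O(k^2\log n+k^2(6/\beta\gamma)^{\operatorname{dens}(X)})$.

The natural notion behind this definition is the case $\gamma=0$, ordinary geodesic convexity, and there the bound says nothing. The difference is substantial. A positive margin confines the whole interface between two clusters to one small region (Proposition 2). Thus a square grid cut into two halves has margin only $O(1/\sqrt n)$.

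This raises the question of whether convexity itself makes clusters recoverable. The usual way to bound the complexity of convex labelings is through the Radon number or the largest clique minor. These can be of order $\sqrt n$ in triangle-free graphs, as the subdivision of a complete graph shows. A positive answer must therefore use the fact that the clusters cover all the points. The use of this fact must also be economical, or the bound will deteriorate quickly as $k$ grows.

### Our contributions

We show that convexity suffices, even when there are very many clusters. Write $\ell=\log\log n$. Our main result (Theorem 3) is a deterministic algorithm that recovers any $(\beta,0)$-convex $k$-clustering with
$$\big(k\,(2/\beta)^{\operatorname{dens}(X)}\big)^{O(\ell^2)}\,2^{O(\ell^4)}$$
queries to the SEED oracle of Bressan et al. (2021a). It needs neither initial points nor the value of $\varepsilon$, and it does not use the triangle inequality. For fixed $\beta$ and dimension, it makes $n^{o(1)}$ queries whenever $k\le n^{o(1/\ell^2)}$.

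The result rests on a statement about arbitrary graphs (Theorem 5). Consider the convex sets whose complement is a union of $k$ convex sets. In a graph of clique number $\omega$, this family has VC dimension at most $(k\omega)^{O(\ell^2)}2^{O(\ell^4)}$. This also bounds the number of convex $k$-partitions and the number of mistakes needed to learn them online.

Finally, we show that the choice of oracle matters. With $\gamma=0$, same-cluster queries require $\Omega(n)$ calls even for two clusters in constant dimension, with a point of each cluster given (Theorem 12).

Our upper bounds concern the number of queries only. The algorithm enumerates clusterings and does not run in polynomial time. We also do not reach a bound of the form $\operatorname{poly}(k,\omega)\log n$, and we leave open whether one holds.

## 2 Related work

Exact recovery under Euclidean margin conditions was studied by Ashtiani et al. (2016) and Bressan et al. (2020, 2021b). Bressan et al. (2022) combine label and seed queries in that setting. Our model and oracles come from Bressan et al. (2021a), which is the closest work.

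For geodesic convexity in general graphs, existing learning bounds use global measures of sparsity. Thiessen and Gärtner (2021) learn convex bipartitions with a number of label queries linear in the treewidth and the hull number, and Thiessen and Gärtner (2022) treat the online problem. Sokolov et al. (2025) give self-directed mistake bounds, including a multiclass variant, in terms of the Hadwiger number. This parameter also bounds the Radon number (Duchet and Meyniel, 1983). It is not controlled by dimension, since two stacked square grids already have a clique minor of order $\Omega(\sqrt n)$.

More is known for special graphs. Glantz and Meyerhenke (2017) enumerate the convex bipartitions of bipartite and planar graphs. Grippo et al. (2016) show that a bipartite graph has $n^{O(k^2)}$ convex $k$-partitions. Chepoi (2024) bounds the VC dimension of convex bipartitions by the clique number in chordal and Helly graphs, and Nair (2026) solves the associated separation problem in several such classes. For the more restrictive monophonic convexity, bounds for two classes hold in all graphs (Bressan et al., 2024, 2025). We know of no published bound for geodesic convexity in terms of the clique number that holds in all graphs.

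We use several established tools:

- The algorithm is Halving (Littlestone, 1988).
- Lemma 7 uses the observation that a vertex not forced to either side of an edge is equidistant from its ends, as in Chepoi (2024) and Nair (2026).
- Fixing coordinates to make a distribution well spread follows Göös et al. (2016).
- Revealing random samples to obtain approximate independence is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012).

## 3 Preliminaries and notation

Logarithms and entropies are in base 2. We assume $n\ge4$ and write $\ell=\log\log n$.

Let $G=(V,E)$ be a connected unweighted graph with shortest-path distance $d_G$. The interval $I(x,y)$ is the set of vertices on shortest paths between $x$ and $y$. A set is *convex* if it contains the interval between any two of its vertices. The smallest convex set containing $S$ is $\operatorname{conv}(S)$.

The input is a semimetric space $(X,d)$ with $|X|=n$. The graph $G_X(\varepsilon)$ joins the pairs at distance at most $\varepsilon$. The density dimension $\operatorname{dens}(X)$ is the logarithm of the largest number of points at pairwise distance more than $r/2$ in a ball of radius $r$ (Gottlieb et al., 2017). We use the following standard consequence (Bressan et al., 2021a, Section 3), valid for $\beta\in(0,1]$:
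$$\text{a ball of radius } r \text{ has at most } (2/\beta)^{\operatorname{dens}(X)} \text{ points at pairwise distance more than }\beta r.\tag{1}$$

**Definition 1 ($(\beta,0)$-convex clustering).** Let $\beta\in(0,1]$. A partition $(C_1,\dots,C_k)$ of $X$ is $(\beta,0)$-convex if there is $\varepsilon>0$ such that every $C_i$ has the following properties:

1. *Connectedness:* $C_i$ induces a connected subgraph of $G_X(\varepsilon)$.
2. *Local metric margin:* $d(x,y)>\beta\varepsilon$ whenever $x\in C_i$ and $y\notin C_i$.
3. *Geodesic convexity:* $C_i$ contains every shortest path of $G_X(\varepsilon)$ between two of its points.

The $(\beta,\gamma)$-convex clusterings of Bressan et al. (2021a) are those in which property 3 extends to simple paths at most $1+\gamma$ times as long as a shortest one.

A same-cluster query $\mathrm{SCQ}(x,y)$ reports whether $x$ and $y$ share a cluster. A seed query $\mathrm{SEED}(S,i)$ returns some point of $S\cap C_i$, chosen by the oracle, or $\mathrm{NIL}$ if there is none.

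### 3.1 What a positive margin excludes

**Proposition 2.** Consider a $(\beta,\gamma)$-convex clustering with $\gamma>0$, and let $G=G_X(\varepsilon)$. If $(a,b)$ and $(a',b')$ are edges with $a,a'\in C_i$ and $b,b'\in C_j$, where $i\ne j$, then $d_G(a,a')$ and $d_G(b,b')$ are less than $2/\gamma$.

*Proof.* By symmetry assume $d_G(b,b')\le d_G(a,a')$. We may also assume $a\neq a'$. Go from $a$ to $b$, then along a shortest path to $b'$, and then to $a'$. The middle part lies in $C_j$, so the path is simple. It leaves $C_i$ and has length at most $d_G(a,a')+2$. Hence $2>\gamma\,d_G(a,a')$. ∎

**Paper organization.** Section 4 gives the algorithm and reduces its analysis to a bound on VC dimension. Section 5 proves this bound from two lemmas, whose proofs are in Appendices A and B. Section 6 gives the lower bounds.

## 4 Exact recovery of $(\beta,0)$-convex clusters

For a sufficiently large absolute constant $c$, define
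$$\Psi(n,k,\kappa)=(k\kappa)^{c\ell^2}\,2^{c\ell^4}.$$

**Theorem 3.** Suppose the target $k$-clustering is $(\beta,0)$-convex, and let $\kappa=(2/\beta)^{\operatorname{dens}(X)}$. Then RecoverConvex$(X,k,\beta)$ returns it using $O\big(k^2\,\Psi(n,k,\kappa)\log n\big)$ SEED queries.

### 4.1 Admissible families

The analysis uses only one property of a cluster beyond its convexity.

**Definition 4.** A family $\mathcal K$ of vertex sets of a connected graph is *$k$-admissible* if every $C\in\mathcal K$ is convex and $V\setminus C$ is a union of at most $k$ convex sets. Two vertices are *separated* if some member of $\mathcal K$ contains exactly one of them. We write $\kappa(\mathcal K)$ for the size of a largest clique of pairwise separated vertices.

Clearly $\kappa(\mathcal K)$ is at most the clique number.

**Theorem 5.** A $k$-admissible family $\mathcal K$ in a connected graph with at most $n$ vertices has VC dimension at most $\Psi(n,k,\kappa(\mathcal K))$.

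A family of VC dimension $D$ on $n$ points has at most $(n+1)^D$ members (Sauer, 1972). This gives the following.

**Corollary 6.** A connected graph with $n$ vertices and clique number $\omega$ has at most $(n+1)^{k\Psi(n,k,\omega)}$ ordered partitions into $k$ convex sets. Halving learns them online with at most $k\,\Psi(n,k,\omega)\log(n+1)$ mistakes.

### 4.2 The algorithm

> **Algorithm 1: RecoverConvex$(X,k,\beta)$**
>
> 1. Let $\mathcal H$ be the set of all $(\beta,0)$-convex $k$-clusterings of $X$.
> 2. Give each point its most frequent cluster index in $\mathcal H$. Call the resulting sets $\widehat C_1,\dots,\widehat C_k$.
> 3. Ask $\mathrm{SEED}(X\setminus\widehat C_i,i)$ for each $i$. If all answers are NIL, return $(\widehat C_1,\dots,\widehat C_k)$.
> 4. Otherwise take an answer $x\in C_i$, delete from $\mathcal H$ the clusterings that disagree with it, and go to step 2.

*Proof of Theorem 3.* The target is never deleted. If all answers are NIL, then $C_i\subseteq\widehat C_i$ for every $i$, and the two partitions coincide. Otherwise the index $i$ differs from the index chosen for $x$, so at most half of $\mathcal H$ survives. The algorithm therefore makes at most $k(1+\log|\mathcal H|)$ queries, where $\mathcal H$ is the initial set.

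There are at most $n^2$ distinct graphs $G_X(\varepsilon)$. Fix one of them and a component with at least one edge. Let $\varepsilon_0$ be the largest edge length in this component. Let $\mathcal K$ consist of the clusters inside the component, over all clusterings that satisfy Definition 1 with this graph. Then $\mathcal K$ is $k$-admissible.

Separated points are more than $\beta\varepsilon_0$ apart, and a clique lies in the ball of radius $\varepsilon_0$ around any of its points. So $\kappa(\mathcal K)\le\kappa$ by (1), and $|\mathcal K|\le(n+1)^{\Psi(n,k,\kappa)}$ by Theorem 5. The last bound is trivial for a component with one vertex. Summing over components and graphs gives $|\mathcal H|\le n^2(n+1)^{k(\Psi(n,k,\kappa)+1)}$. ∎

## 5 The VC dimension of convex clusters

Fix a $k$-admissible family $\mathcal K$ and let $\kappa=\kappa(\mathcal K)$. We may assume $k\le n$. Given $C\in\mathcal K$, call a vertex *active* if it lies outside $C$. Convexity of $C$ means:
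$$\text{if a vertex of }\operatorname{conv}(S)\text{ is active, then a vertex of }S\text{ is active.}\tag{2}$$

Suppose that many vertices can be made active independently, and consider the active vertices in their hull. One possibility is that each of them is explained by a single active generator. Section 5.1 shows that this limits the number of generators. The other possibility is that some of them need several active generators at once. Section 5.2 uses these as new generators, which are active much more rarely. This can happen only $O(\log\log n)$ times.

### 5.1 Support maps

The following lemma is the only place where we use that the edges have unit length.

**Lemma 7.** Let $Q$ be convex, and let $f$ be a function on $Q$ with $f(z)\in\{f(x),f(y)\}$ whenever $x,y\in Q$ and $z\in I(x,y)$. Then $Q$ contains a clique on which $f$ takes each of its values exactly once.

*Proof.* Let $\{x_1,\dots,x_j\}\subseteq Q$ be a largest clique on which $f$ is injective. Let $W\subseteq Q$ be the set of vertices whose value does not occur on it, and suppose $W\neq\emptyset$.

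Every $z\in W$ is equidistant from $x_1,\dots,x_j$. Indeed, $d_G(z,x_a)<d_G(z,x_b)$ would give $x_a\in I(z,x_b)$, contrary to the hypothesis.

Choose $z\in W$ closest to the clique. Let $y_a$ be the neighbor of $z$ on a shortest path to $x_a$. Then $y_a\notin W$, so $f(y_a)=f(x_a)$. For $a\neq b$, the vertices $y_a,y_b$ are adjacent, since otherwise $z\in I(y_a,y_b)$. Thus $f$ is injective on the larger clique $\{z,y_1,\dots,y_j\}$, a contradiction. ∎

In the next definition, $\sigma(z)$ should be read as the set of generators that can activate $z$.

**Definition 8.** An *$(m,s,K)$-support map* is a map $\sigma:Q\to2^J$, where $Q$ is convex and $|J|\ge m$, with these properties:

- **(S1)** $\sigma(z)\subseteq\sigma(x)\cup\sigma(y)$ whenever $x,y\in Q$ and $z\in I(x,y)$.
- **(S2)** Every support $\sigma(z)$ has size at most $s$, and every singleton of $J$ is a support.
- **(S3)** Vertices with different supports are separated.
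- **(S4)** There is a list of at most $K$ *cells* $(M,D)$, where $M\subseteq J$, the set $D\subseteq Q$ is convex, and $\sigma(z)\cap M\ne\emptyset$ for all $z\in D$. For every $z\in Q$ and $i\in\sigma(z)$, some cell *isolates* $i$ at $z$, meaning that $z\in D$ and $\sigma(z)\cap M=\{i\}$.

**Lemma 9.** If an $(m,s,K)$-support map exists, then
$$m\le 2\Lambda^{1+\log(s\log\Lambda)},\qquad\text{where }\Lambda=64\kappa^2K(K+1)(s+1)^2(128s^2)^{1+\log s}.$$

The proof is in Appendix A. Shortest paths inside an intersection of cells keep an element of the support in each cell. By Lemma 7, they must eventually pass through larger supports. Choosing the cells for a support of size $r$ costs a factor $K^r$, that is, a factor $K$ per element. We pay this only $O(\log(s\log\Lambda))$ times. Since $K$ will be $O(k\log^2n)$, the dependence on $k$ stays mild.

### 5.2 Systems of exclusive vertices

**Definition 10.** A *$(t,h)$-system* consists of sets $U_1,\dots,U_t\subseteq V$, called *slots*, and a subfamily of $\mathcal K$. Each $C$ in the subfamily must have exactly one active vertex $x_j(C)$ in each $U_j$, and the vector $(x_1(C),\dots,x_t(C))$ must take at least $2^{ht}$ values.

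The slots may overlap. Every system with $t\ge1$ has $h\le\log n$.

**Lemma 11.** There is an integer $P=P(n,k,\kappa)$ with $\log P=O(\ell\log(k\kappa)+\ell^3)$ for which the following holds. If $\mathcal K$ has a $(t,h)$-system with $t\ge P$ and $h\ge\max\{8000,\,50\log t\}$, then it has a $(t',1.3h)$-system with $t/P\le t'\le t$.

The proof is in Appendix B and has three steps.

1. We replace each active vertex by vertices in its hull with inactive ones. We stop when every active vertex in such a hull is *frequent*, meaning that it is more likely than not to be active given the current choice.
2. We show that the hull of several chosen vertices often has an active vertex that is frequent for none of them. Otherwise frequency would define a support map that violates Lemma 9.
3. Such a vertex is active only when at least two of its generators are. We index these vertices by lines over a finite field. Two lines share at most one point, so the vertices form new slots of nearly the square of the former size.

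### 5.3 Proof of Theorem 5

Let $i=\lceil\log_{1.3}\log n\rceil$, $t_0=P^{i}$ and $h_0=\lceil8000+50\log t_0\rceil$. Suppose that $\mathcal K$ shatters $t_02^{h_0}$ vertices. Splitting them into $t_0$ slots of size $2^{h_0}$ gives a $(t_0,h_0)$-system.

Lemma 11 can be applied $i$ times, because $h$ increases, while $t$ does not increase and loses at most a factor $P$ each time. We obtain a system with $t\ge1$ and $h=1.3^ih_0>\log n$, which is impossible. Hence the VC dimension is less than
$$t_02^{h_0}=P^{O(\ell)}=(k\kappa)^{O(\ell^2)}2^{O(\ell^4)}.\qquad∎$$

## 6 Lower bounds

Every $(\beta,\gamma)$-convex clustering is $(\beta,0)$-convex. Hence the lower bound of $\Omega(2^{\operatorname{dens}(X)})$ queries of Bressan et al. (2021a, Section 8), which allows both oracles, applies here too. In Theorem 5, the dependence on each of $k$ and $\kappa$ must be at least linear, as shown by a star with $k$ leaves and by a complete graph.

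The next result shows that Theorem 3 has no analogue for same-cluster queries. Its proof is in Appendix C.

**Theorem 12 (Necessity of seed queries).** Fix $\beta\in(0,1)$. For infinitely many $n$ there is a metric space with $n$ points and $\operatorname{dens}(X)=O(1)$ on which recovering a $(\beta,0)$-convex $2$-clustering with constant probability takes $\Omega(n)$ SCQ queries. This holds even if $\varepsilon$ and one point of each cluster are known.

## Appendix A. Supplementary material for Section 5.1

### A.1 A counting lemma

Let $E_1,\dots,E_r$ be disjoint finite sets, called *parts*. Let $\mathcal V$ be a family of subsets of their union, each of which meets every part. A member is *pure* if it has size $r$, and $\mathcal P$ is the set of pure members. Two distinct pure members $y,y'$ are *linked* if some $v\in\mathcal V\setminus\{y,y'\}$ is contained in $y\cup y'$. Given $\lambda\ge1$, assign to $v\in\mathcal V$ the weight $\lambda^{r-|v|}$, and write $\operatorname{wt}$ for total weight.

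**Lemma 13.** Suppose that any $\kappa+1$ pure members include a linked pair, and that $|\mathcal P|\ge\operatorname{wt}(\mathcal V)/4$. Then, with $\rho=128r^2$,
$$|\mathcal P|\le\big(16\kappa^2\lambda\,\rho^{1+\log r}\big)^r.$$

*Proof.* For $S\subseteq[r]$, an *$S$-fiber* is a maximal subfamily of $\mathcal V$ whose members agree on all parts outside $S$.

We first prune $\mathcal P$. Suppose that some $S$-fiber $\Phi$, with $S\ne\emptyset$, has at least one but fewer than $\operatorname{wt}(\Phi)/(16r)^{|S|}$ surviving pure members. Discard these members, and repeat. Weights always refer to the original family. Each fiber is used at most once, so the number of discarded members is at most
$$\operatorname{wt}(\mathcal V)\sum_{j\ge1}\binom rj(16r)^{-j}\le \operatorname{wt}(\mathcal V)\,(e^{1/16}-1)\le|\mathcal P|/2.$$

Let $\theta_j$ be the largest number of survivors in an $S$-fiber with $|S|=j$. Then $\theta_0\le1$ and $|\mathcal P|\le2\theta_r$.

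Suppose that $\theta_j\ge2\kappa$, and take an $S$-fiber attaining $\theta_j$. By Turán's theorem, its survivors include at least $\frac12(\theta_j^2/\kappa-\theta_j)\ge\theta_j^2/(4\kappa)$ unordered linked pairs. For each pair fix a member $v$ that links it. Name the pair $y,y'$ so that $v$ agrees with $y$ on at least as many parts as with $y'$. Split $S$ into three sets:

- $S_1$, where $v$ agrees with $y$;
- $S_2$, where $v$ agrees with $y'$ but not with $y$;
- $S_3$, where $v$ has two elements.

Their sizes $a,b,c$ satisfy $a+b+c=j$ and $b\le a<j$.

Fix $S_2,S_3$ and put $q=b+c\ge1$. The member $v$ lies in the $(S_2\cup S_3)$-fiber of $y$. These fibers lie inside the chosen $S$-fiber and contain survivors. By the pruning, their total weight is at most $(16r)^q\theta_j$. So there are at most $\lambda^c(16r)^q\theta_j$ choices for $v$.

Given $v$, there are $2^c$ ways to assign its elements in $S_3$ to $y$ and $y'$. After that, $y$ is known outside $S_2$ and $y'$ is known outside $S_1$, which leaves at most $\theta_b\theta_a$ pairs.

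There are at most $(2r)^q$ choices of $(S_2,S_3)$ for each $q$. Since $(2r\cdot16r\cdot2)^q=2^{-q}\rho^q$, summing over $q\ge1$ gives
$$\theta_j\le4\kappa\max_{a+b+c=j,\ b\le a<j}\ \rho^{b+c}\lambda^c\,\theta_a\theta_b.$$

It follows by induction that $\theta_j\le(4\kappa)^{2j-1}(\lambda\rho^{1+\log j})^j$ for $j\ge1$. This is immediate if $\theta_j<2\kappa$. Otherwise, apply the recurrence.

- The exponent of $\lambda$ is $a+b+c=j$.
- The exponent of $4\kappa$ is $2(a+b)-1$ if $b\ge1$, is $2a$ if $a>b=0$, and is $1$ if $a=0$. In each case it is at most $2j-1$.
- The exponent of $\rho$ is $c+a(1+\log a)+b(1+\log 2b)$, with zero terms omitted. This is at most $j(1+\log j)$ because $2b\le j$.

Taking $j=r$ proves the lemma. ∎

### A.2 Proof of Lemma 9

A *type* is a set $T$ of $r\ge1$ cells $(M_1,D_1),\dots,(M_r,D_r)$. Its parts are the sets $E_i=M_i\setminus\bigcup_{i'\ne i}M_{i'}$. Define
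$$\mathcal V_T=\Big\{\sigma(z):\ z\in\bigcap_iD_i,\ \ \sigma(z)\subseteq\bigcup_iE_i\Big\}.$$
By (S4), each member meets every part. Let $\mathcal P_T$ be the set of pure members, and let $Z_r=\sum_{|T|=r}|\mathcal P_T|$. By (S2) and (S4), $Z_1\ge m$ and $Z_r=0$ for $r>s$.

*Any $\kappa+1$ members of $\mathcal P_T$ include a linked pair.* Suppose not. Let $Q'$ be the set of vertices of $\bigcap_iD_i$ whose support is one of these members. Take $x,y\in Q'$ and $z\in I(x,y)$. Then $z\in\bigcap_iD_i$ and $\sigma(z)\subseteq\sigma(x)\cup\sigma(y)$, so $\sigma(z)\in\mathcal V_T$. It follows that $\sigma(z)\in\{\sigma(x),\sigma(y)\}$. This holds by purity if the two supports are equal, and because they are not linked otherwise.

Thus $Q'$ is convex and Lemma 7 applies to $\sigma$. It gives a clique of $\kappa+1$ vertices, which are pairwise separated by (S3). This is a contradiction.

*Refining a type.* Let $v=\sigma(z)\in\mathcal V_T$ have size $r+j$, with $z\in\bigcap_iD_i$. At most $j$ cells of $T$ contain more than one element of $v$, and together they contain at most $2j$ elements of $v$. Replace these cells by cells that isolate those elements at $z$. We obtain a type $T'$ of size $r+j$ with $v\in\mathcal P_{T'}$.

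The type $T$ is recovered from $T'$ by removing at most $2j$ cells and adding at most $j$. So, with $A=(s+1)^2(K+1)$,
$$\sum_{|T|=r}\big|\{v\in\mathcal V_T:|v|=r+j\}\big|\le A^jZ_{r+j}.\tag{3}$$

*A growth inequality.* For $x>0$, let $F(x)=\max_{r\ge1}\log(Z_rx^{-r})$. Fix $x\ge1$, let $r$ attain the maximum, and use weights with $\lambda=2Ax$. Since $Z_{r+j}\le x^jZ_r$, inequality (3) gives $\sum_{|T|=r}\operatorname{wt}(\mathcal V_T)\le2Z_r$.

The types with $|\mathcal P_T|<\operatorname{wt}(\mathcal V_T)/4$ therefore contribute at most $Z_r/2$ to $Z_r$. Lemma 13 applies to the other types, of which there are at most $K^r$. Hence
$$Z_r\le2K^r\big(32\kappa^2Ax\,(128s^2)^{1+\log s}\big)^r\le(\Lambda x)^r.$$
This says that $F(x)\le r\log\Lambda$. Consequently, for every $x\ge1$,
$$F(x)\le s\log\Lambda\qquad\text{and}\qquad F(x/\Lambda)\ge F(x)+r\log\Lambda\ge2F(x).$$

We may assume $m\ge2$. Let $i=\lfloor\log_\Lambda(m/2)\rfloor$. Starting from $F(m/2)\ge1$, we get $2^i\le F(m/(2\Lambda^i))\le s\log\Lambda$. The lemma follows from $m<2\Lambda^{i+1}$. ∎

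## Appendix B. Supplementary material for Section 5.2

This appendix proves Lemma 11.

### B.1 Parameters and tools

Set
$$s=\lceil\log n\rceil+7,\qquad g=100s,\qquad K=20kgs.$$
Let $m^*$ be the bound in Lemma 9 for these $s$ and $K$, so that $\log m^*=O(\ell\log(k\kappa)+\ell^3)$. Next set
$$b=\lceil2m^*\rceil+1,\qquad m=1+(b-1)g,\qquad\eta=\frac1{1000m^2},$$
$$L=\frac{2s}\eta,\qquad B=2b(L+2)s,\qquad T=\frac{b^2B}{\eta^2},\qquad P=\frac{10^4LTB^2s}\eta.$$
Then $P=m^{O(1)}$ has the required size.

Fix a $(t,h)$-system as in Lemma 11. Note that $t\le n$, because $2^{ht}\le|\mathcal K|\le2^n$. Put
$$w=\lceil400t/P\rceil,\qquad p=2^{-0.8h},\qquad\delta=\frac\eta{4Lt}.$$
From $P\le t\le2^{0.02h}$ we obtain
$$LTB+(w+b)B^2+1\le\frac{\eta t}s\qquad\text{and}\qquad\frac\delta p\ge2^{0.76h}\ge\max\Big\{\frac4\eta,\ 2m,\ 4b\,2^{0.7h}\Big\}.\tag{4}$$

We write $\mathrm I(\cdot\,;\cdot)$ for mutual information. The conditional total correlation is
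$$\operatorname{TC}(Y_1,\dots,Y_q\mid Z)=\sum_iH(Y_i\mid Z)-H(Y_1,\dots,Y_q\mid Z).$$
It equals the expected Kullback–Leibler divergence of the conditional joint law from the product of its marginals.

**Claim 1 (Pinning).** Let $Y_1,Y_2,\dots$ be exchangeable given $Z$, with $H(Y_1)\le B$. If $\tau$ is independent and uniform in $\{0,\dots,T_0-1\}$, then
$$\operatorname{TC}(Y_{\tau+1},\dots,Y_{\tau+q}\mid Z,\tau,Y_{\le\tau})\le q^2B/T_0.$$

*Proof.* The sequence $a(\tau)=H(Y_{\tau+1}\mid Z,Y_{\le\tau})$ is nonincreasing and lies in $[0,B]$. For fixed $\tau$, the total correlation is $\sum_{i<q}(a(\tau)-a(\tau+i))$. Average over $\tau$ and telescope. ∎

### B.2 Spreading the system

Keep one member $C$ for each vector $x=(x_1,\dots,x_t)$, and draw $C$ uniformly. Take a maximal $S\subseteq[t]$, possibly empty, for which some value $a$ satisfies $\Pr[x_S=a]\ge2^{-0.9h|S|}$. Condition on $x_S=a$ and discard the slots in $S$.

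At least $2^{0.1ht}$ vectors remain, so the number $t_1$ of remaining slots is at least $t/s$. By maximality, for every set $S'$ of remaining slots and every value $a'$,
$$\Pr[x_{S'}=a']\le2^{-0.9h|S'|}.\tag{5}$$
From now on, $C$ has this conditional law and "slot" means a remaining slot.

Let $Z$ be a random variable jointly distributed with $C$. Call a pair $(j,v)$ *light for $Z$* if $\Pr[x_j=v\mid Z]\le p$, and *heavy* otherwise.

**Claim 2.** If $\mathrm I(C;Z)+1\le\eta t/s$ and $j$ is an independent uniform slot, then $(j,x_j)$ is heavy with probability at most $\eta$.

*Proof.* Let $f(C,Z)$ count the slots for which $(j,x_j)$ is heavy. Each slot has at most $1/p$ heavy values. If $C'$ is a copy of $C$ independent of $Z$, expanding over sets of slots and using (5) gives
$$\mathbb E\,2^{f(C',Z)}\le(1+2^{-0.1h})^{t_1}\le2.$$
The variational inequality $\mathbb E_\mu f\le\operatorname{KL}(\mu\|\nu)+\log\mathbb E_\nu2^f$ yields $\mathbb Ef(C,Z)\le\mathrm I(C;Z)+1$. Divide by $t_1$. ∎

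### B.3 Settling the active vertices

Fix a linear order on $V$. A *pool* contains each pair $(j,v)$ with $v\in U_j$ independently with probability $\delta$. Inside convex hulls, we identify a pool with its set of vertices. A pool independent of $C$ has an active vertex with probability at most $t\delta$.

We run a process that maintains *public information* $Z$, initially empty, and a *label* $y_j$ for each slot. A label consists of $j$ and a sequence of vertices. Initially $y_j=(j,x_j)$. This initial pair is the *base* of the label, and $u(y_j)$ denotes its last vertex. The labels are always functions of $(C,Z)$. A *sample* is the label of a fresh uniformly random slot.

There are $L$ rounds, each with three steps.

1. Draw $\tau$ uniformly from $\{0,\dots,T-1\}$. Append $\tau$ and $\tau$ samples to $Z$.
2. For each possible label $y$ of slot $j$, define its set of *frequent* vertices:
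$$\operatorname{Fr}(y)=\{v:\ \Pr[v\text{ is active}\mid Z,\ y_j=y]>1/2\}.$$
3. Draw two fresh pools $R,R'$, and let $R^-$ be the union of all earlier pools. The *candidates* of slot $j$ are the vertices of
$$\operatorname{conv}(\{u(y_j)\}\cup R^-\cup R\cup R')\setminus\operatorname{Fr}(y_j).$$
If some candidate is active, append the first active one to $y_j$; we say that the slot *moves*. Otherwise append $u(y_j)$ again. Then append $R,R'$ to $Z$.

The vertex $u(y_j)$ is always active. It lies in the hull of any earlier vertex of $y_j$ together with the pools drawn so far.

**Claim 3.** There is a round in which, with probability at least $1-\eta$, the set $R^-\cup R\cup R'$ has no active vertex and a uniformly random slot does not move.

*Proof.* Let $R^*$ be the union of the pools of all rounds. It has an active vertex with probability at most $2Lt\delta=\eta/2$.

Fix a slot $j$ and a vertex $z$. Say that $v$ *covers* $z$ if $z\in\operatorname{conv}(\{v\}\cup R^*)$. Let $v_r$ be the first candidate of slot $j$ in round $r$ that covers $z$, if there is one.

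Consider the filtration whose $r$-th term consists of all pools, together with $Z$ and $y_j$ after step 1 of round $r$. This term determines $v_r$. The pools of round $r$ and later are independent of $(C,Z)$, and $v_r$ is not frequent. So the conditional probability that the slot moves to $v_r$ is at most $1/2$. Whether it does so is known to the next term. Therefore, with probability at most $2^{-i}$, the vertex $v_r$ exists in at least $i$ rounds and the slot moves to it whenever it exists.

Now suppose that $R^*$ has no active vertex and that the slot ends at $z$. Every vertex of its label covers $z$. By (2), every vertex that covers $z$ is active. Hence the slot moves exactly when $v_r$ exists. When it moves, the first active candidate covers $z$ and comes no later than $v_r$, so it equals $v_r$.

Summing over $z$, the probability that $R^*$ has no active vertex and slot $j$ moves at least $i$ times is at most $n2^{-i}$. The expected number of moves, counted only when $R^*$ has no active vertex, is thus at most $\log n+2\le s$. Average over slots and rounds, and use $s/L=\eta/2$. ∎

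Fix a round given by Claim 3. From now on, $Z$, the labels and the sets $\operatorname{Fr}(y)$ have their values after step 2 of this round. In particular, $R^-$ is part of $Z$, the pools $R,R'$ are independent of $(C,Z)$, and $\mathrm I(C;Z)\le LTB$. We have two properties.

- **(P1)** The law of $b$ samples given $Z$ has expected total variation distance at most $\eta$ from the product of its marginals. This follows from Claim 1 and Pinsker's inequality.
- **(P2)** With probability at least $1-\eta$, a sample $Y$ is *settled*. This means that $R^-\cup R\cup R'$ has no active vertex, and every active vertex of $\operatorname{conv}(\{u(Y)\}\cup R^-\cup R\cup R')$ belongs to $\operatorname{Fr}(Y)$.

### B.4 Ghosts and blocks

Let $Z'$ be $Z$ or an extension of it. A *ghost for $Z'$* is a draw from the law of a fresh sample given $Z'$, made independently of everything else given $Z'$. A label is *light* if its base is light for $Z'$. Whenever Claim 2 applies to $Z'$, both a sample and a ghost are light with probability at least $1-\eta$.

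**Claim 4.** Up to $\delta/(2p)$ ghosts for $Z'$ can be coupled with a pool $R^\circ$ that is independent of $C$, $Z'$ and all samples, in the following way. With probability at least $1-\eta$, every light ghost $Y$ satisfies $u(Y)\in\operatorname{conv}(R^-\cup R^\circ)$.

*Proof.* Extend the ghosts to an infinite sequence, and take an initial segment of Poisson length with mean $\delta/p$. By Chebyshev's inequality and (4), it contains the given ghosts except with probability $4p/\delta\le\eta$.

Given $Z'$, the light pairs $(j,v)$ occur as bases in this segment independently, each with probability at most $\delta$. Add pairs independently to bring every inclusion probability to exactly $\delta$. The result is a pool with the stated independence. Finally, $u(Y)$ lies in the hull of its base vertex and $R^-$. ∎

A *block* consists of $b$ samples $Y_1,\dots,Y_b$ and their *joint vertex*. This is the first active vertex of
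$$\operatorname{conv}\big(\{u(Y_1),\dots,u(Y_b)\}\cup R^-\cup R\big)\setminus\bigcup_{i}\operatorname{Fr}(Y_i),\tag{6}$$
or NIL if there is none. A block has entropy at most $B$.

### B.5 Joint vertices are common

**Claim 5.** The joint vertex of a block differs from NIL with probability at least $1/100$.

*Proof.* Suppose not. We construct an $(m/2,s,K)$-support map. Since $m/2>m^*$, this contradicts Lemma 9.

Draw $Z$ and $m$ ghosts $Y_1,\dots,Y_m$ for $Z$, and call this data $\Omega$. Define
$$u_i=u(Y_i),\qquad Q=\operatorname{conv}\{u_1,\dots,u_m\},\qquad\sigma(z)=\{i:z\in\operatorname{Fr}(Y_i)\}.$$
Let $\mu_i$ be the law of $C$ given $Z$ and the event that a sample equals $Y_i$.

*Step 1: intervals and separation.* Draw $C$ from $\mu_i$. Then $Y_i$ is distributed as a sample, and the other labels are ghosts. Apply (P2), Claim 2, and Claim 4 with $R^\circ=R$. Except with probability $2m\eta$, the following event holds:

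> $\mathcal E_i$: every active vertex of $Q$ is in $\operatorname{Fr}(Y_i)$, and no $u_{i'}$ with $i'\ne i$ is active.

By Markov's inequality and a union bound, $\Omega$ satisfies $\mu_i(\mathcal E_i)>1/2$ for all $i$, except with probability $4m^2\eta=0.004$. Consider such an $\Omega$.

Let $x,y\in Q$, $z\in I(x,y)$ and $i\in\sigma(z)$. Both $\mathcal E_i$ and the event that $z$ is active have $\mu_i$-probability above $1/2$, so they occur together for some $C$. By (2), $x$ or $y$ is then active, and hence lies in $\operatorname{Fr}(Y_i)$. This proves (S1).

Under $\mu_i$, the vertex $u_i$ is always active, and every other $u_{i'}$ is active with probability below $1/2$. So $\sigma(u_i)=\{i\}$ for all $i$.

If $i\in\sigma(x)\setminus\sigma(y)$, then $x$ and $y$ are active with different probabilities under $\mu_i$, so they are separated. This proves (S3).

*Step 2: supports are small.* Draw $C$ from its law given $Z$. By the same three facts, $Q$ has an active vertex with probability at most $2m\eta$. So, except for a set of $\Omega$ of probability $8m^2\eta=0.008$, every $z\in Q$ satisfies $\Pr[z\text{ is active}\mid Z]\le1/(4m)$.

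Given $Z$, a vertex satisfying this inequality belongs to $\operatorname{Fr}(Y_i)$ with probability at most $1/(2m)$, independently for each $i$. Its support has size at least $s$ with probability at most $\binom ms(2m)^{-s}\le2^{-s}$. A union bound over vertices costs $n2^{-s}\le1/128$. Thus (S1)–(S3) hold, with index set $[m]$, with probability at least $0.98$.

*Step 3: witnesses.* Given $\Omega$, a *witness* is a random pair $(M,C)$. Here $M$ is a uniform $b$-subset of $[m]$. The member $C$ is drawn from its law given $Z$ and the event that $b$ samples equal $(Y_i)_{i\in M}$. If that event has probability zero, we use the law given $Z$ alone.

A witness is *faithful* if $\sigma(z)\cap M\ne\emptyset$ for every active $z\in Q$. Fix $M$. By (P1), up to an error $\eta$, we may regard the labels in $M$ as samples and the others as ghosts. By Claims 2 and 4, except with probability $(m+1)\eta$, the set $Q$ then lies in the hull in (6). In that case the witness is faithful whenever the joint vertex is NIL. So, averaged over $\Omega$, it is unfaithful with probability at most $0.01+(m+2)\eta\le0.011$.

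Call $i$ *useful* if every $z\in\operatorname{Fr}(Y_i)$ satisfies
$$\Pr[\text{the witness is faithful and }z\text{ is active}\mid\Omega,\ i\in M]\ge1/8.$$
We show that each $i$ is useful with probability at least $3/4$.

Partition $[m]\setminus\{i\}$ uniformly into $g$ sets of size $b-1$, and add $i$ to each. For each resulting set, independently draw a member of $\mathcal K$ as above. Given $\Omega$, each of these $g$ pairs has the law of a witness conditioned on $i\in M$.

Given only $Z$, $Y_i$ and the partition, the $g$ members are independent, since they use disjoint sets of other ghosts. By (P1), up to a total error $g\eta\le0.001$, they are independent draws from $\mu_i$. For such draws, Hoeffding's inequality shows that every $z\in\operatorname{Fr}(Y_i)$ is active in at least $0.4g$ of them, except with probability $ne^{-g/50}\le0.01$. By Markov's inequality, more than $0.1g$ of the witnesses are unfaithful with probability at most $0.11$.

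So with probability at least $0.87$, every $z\in\operatorname{Fr}(Y_i)$ is active in at least $0.3g$ faithful witnesses. If $i$ is not useful, this event has probability at most $(1/8)/0.3=5/12$ given $\Omega$. Hence $i$ fails to be useful with probability at most $0.13\cdot12/7<1/4$.

It follows that at least $m/2$ indices are useful with probability at least $1/2$. Fix an $\Omega$ for which this and (S1)–(S3) hold. Let $J$ be the set of useful indices, and let $Q'=\{z\in Q:\sigma(z)\subseteq J\}$. The set $Q'$ is convex by (S1), and $\sigma:Q'\to2^J$ satisfies (S1)–(S3).

*Step 4: cells.* Let $z\in Q'$ and $i\in\sigma(z)$. A witness has $i\in M$ with probability $b/m\ge1/g$. Given this, any other fixed index is in $M$ with probability $1/g$. So with probability at least
$$\frac1g\Big(\frac18-\frac sg\Big)\ge\frac1{10g},$$
the witness is faithful, $z$ is active, and $\sigma(z)\cap M=\{i\}$.

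There are at most $ns$ pairs $(z,i)$, and $ns\,e^{-2s}<1$. Therefore some list of $20gs$ witnesses contains such a witness for every pair.

For each faithful $(M,C)$ in the list, write $V\setminus C$ as a union of at most $k$ convex sets $D$, and take the cells $(M\cap J,\ D\cap Q')$. These are at most $K$ cells, and they satisfy (S4). ∎

### B.6 Building the new system

*Pinning blocks.* Draw $\tau$ uniformly from $\{0,\dots,(w+b)B-1\}$. Let $Z'$ consist of $Z$, $R$, $\tau$ and $\tau$ blocks. Then $\mathrm I(C;Z')\le LTB+(w+b)B^2$, so Claim 2 applies to $Z'$ by (4). In this subsection, ghosts and lightness refer to $Z'$. The sets $\operatorname{Fr}(y)$ are unchanged.

Let $\mathcal B_1,\dots,\mathcal B_w$ be fresh blocks, and let $Y_1,\dots,Y_b$ be the samples in one of them. We claim that
$$\operatorname{TC}(\mathcal B_1,\dots,\mathcal B_w\mid Z')+w\operatorname{TC}(Y_1,\dots,Y_b\mid Z')\le w.\tag{7}$$
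The first term is at most $w^2/(w+b)$ by Claim 1. For the second, let $a(\tau)$ be the entropy of a fresh sample given $Z$, $R$ and $\tau$ blocks. For fixed $\tau$, each $\mathrm I(Y_i;Y_{<i}\mid Z')$ is at most $a(\tau)-a(\tau+1)$. Summing over $i$ and averaging over $\tau$ gives $\operatorname{TC}(Y_1,\dots,Y_b\mid Z')\le b/(w+b)$. This proves (7).

Let $\pi$ be the law of a sample given $Z'$. Let $\psi(\cdot\mid y_1,\dots,y_b)$ be the law of the joint vertex of a block given $Z'$ and its labels. If the labels have joint probability zero, let $\psi$ return NIL. Every vertex that $\psi$ can return belongs to the set (6) for those labels, since this set depends only on $Z'$ and the labels.

*Tables.* Choose a prime $N$ with $2^{0.7h}\le N\le2\cdot2^{0.7h}$. Note that $N>b$. For $\alpha=(\alpha_0,\alpha_1)\in\mathbb F_N^2$, the *line* $\alpha$ is the set
$$\{(i,\alpha_0+i\alpha_1):i\in[b]\}\subseteq[b]\times\mathbb F_N.$$
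Two distinct lines share at most one point.

A *table* assigns a label to each point of $[b]\times\mathbb F_N$, and a value $z_\alpha\in V\cup\{\mathrm{NIL}\}$ to each line. We consider two ways of generating $w$ tables given $Z'$.

- In the *null* model, all labels are independent draws from $\pi$. Each $z_\alpha$ is then drawn independently from $\psi$, given the labels on its line.
- In the *planted* model, we draw independent uniform lines $\alpha^*_1,\dots,\alpha^*_w$. In table $e$, the line $\alpha_e^*$ receives the labels and the joint vertex of $\mathcal B_e$. All other labels are ghosts, and all other values $z_\alpha$ are drawn from $\psi$ as before.

Given $\alpha^*=(\alpha_1^*,\dots,\alpha_w^*)$, the two models differ only in the law of the entries on the planted lines. The remaining entries are generated from those by the same rule. So the expected divergence of the planted model from the null model is the left side of (7). The null model does not depend on $\alpha^*$. Hence, in the planted model,
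$$\mathrm I(\alpha^*;\text{tables}\mid Z')\le w.\tag{8}$$
We now work in the planted model.

*Successful tables.* A line is *valid* if $z_\alpha\ne\mathrm{NIL}$ and all its labels are light. Validity depends only on $Z'$ and the table. Table $e$ is *successful* if $\alpha_e^*$ is valid and is the only valid line whose vertex is active.

We show that each table is successful with probability at least $1/200$. It has fewer than $bN\le\delta/(2p)$ ghosts, and $R'$ is not part of $Z'$. So we may apply Claim 4 with $R^\circ=R'$. By Claims 2, 4 and 5 and by (P2), the following hold together with probability at least $1/100-(2b+1)\eta\ge1/200$:

- the planted joint vertex is not NIL;
- all planted labels are light and settled;
- every light ghost $Y$ of the table has $u(Y)\in\operatorname{conv}(R^-\cup R')$.

Assume this. Then the planted line is valid and its vertex is active. Let $\alpha$ be another valid line. If it misses the planted line, then $z_\alpha\in\operatorname{conv}(R^-\cup R\cup R')$, so $z_\alpha$ is inactive by (2). Otherwise it meets the planted line in exactly one point, with label $Y$. By (6),
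$$z_\alpha\in\operatorname{conv}(\{u(Y)\}\cup R^-\cup R\cup R')\setminus\operatorname{Fr}(Y).$$
Since $Y$ is settled, $z_\alpha$ is inactive. So the table is successful.

*Extracting the system.* Let $\mathcal S\subseteq[w]$ be the set of successful tables, and let $\Theta=(Z',\text{tables},\mathcal S)$. By (8) and $H(\mathcal S)\le w$,
$$H(\alpha^*\mid\Theta)\ge2w\log N-2w.$$
The lines of the unsuccessful tables account for at most $2(w-\mathbb E|\mathcal S|)\log N$ of this entropy. Using $\mathbb E|\mathcal S|\ge w/200$, we get
$$H(\alpha^*_{\mathcal S}\mid\Theta)\ \ge\ 2\,\mathbb E|\mathcal S|\log N-2w\ \ge\ (2\log N-800)\,\mathbb E|\mathcal S|+2w.$$
So some value $\theta$ of $\Theta$, with $t'=|\mathcal S|$ successful tables, satisfies
$$H(\alpha^*_{\mathcal S}\mid\Theta=\theta)\ge(2\log N-800)\,t'+2w.$$
The left side is at most $2t'\log N$, which forces $t'\ge w/400\ge t/P$. Also $t'\le w\le t$.

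Fix this $\theta$. For $e\in\mathcal S$, let $U'_e$ be the set of vertices of the valid lines of table $e$. In every outcome with $\Theta=\theta$, the member $C$ has exactly one active vertex in each $U'_e$. Exactly one valid line carries this vertex, and that line is $\alpha^*_e$. So the vector of active vertices determines $\alpha^*_{\mathcal S}$, and it takes at least $2^{(2\log N-800)t'}$ values.

Finally, $2\log N-800\ge1.4h-800\ge1.3h$. The sets $U'_e$ and these members $C$ form a $(t',1.3h)$-system. This proves Lemma 11. ∎

## Appendix C. Supplementary material for Section 6

*Proof of Theorem 12.* Take two disjoint paths $a_1\cdots a_q$ and $b_0b_1\cdots b_q$. For each $i\in[q]$, add vertices $x_i,z_i$ and the edges
$$a_ix_i,\qquad x_iz_i,\qquad z_ib_{i-1},\qquad z_ib_i.$$
Let $X$ be the set of these $n=4q+1$ vertices with the shortest-path metric, and let $\varepsilon=1$. Every partition has local metric margin $\beta$, since distinct points are at distance at least $1$.

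At most four points have any given index, and points with indices $i,j$ are at distance between $|i-j|$ and $|i-j|+6$. Hence $\operatorname{dens}(X)=O(1)$.

Let $\mathcal C_0$ place all $a_i,x_i$ in the first cluster and all $b_i,z_i$ in the second. For $i\in[q]$, obtain $\mathcal C_i$ by moving $x_i$ to the second cluster. In each $\mathcal C_i$, both clusters are connected. For two distinct edges between the clusters, compare the distance between their ends inside the first cluster with the distance inside the second:

- for $x_jz_j$ and $x_{j'}z_{j'}$, these distances are $|j-j'|+2$ and $|j-j'|+1$;
- for $a_ix_i$ and $x_jz_j$, they are $|i-j|+1$ and $|i-j|+2$.

In both cases they differ by one. A path that leaves a cluster and returns also uses two crossing edges, so it can be shortened. Thus every $\mathcal C_i$ is $(\beta,0)$-convex.

Draw the target uniformly from $\mathcal C_1,\dots,\mathcal C_q$, and give the algorithm the points $a_1$ and $b_0$. Until it queries the moved point, it receives the same answers as under $\mathcal C_0$. A deterministic algorithm making $r$ queries therefore succeeds with probability at most $(2r+1)/q$. The same holds for a randomized algorithm, by conditioning on its random choices. So constant success probability requires $r=\Omega(n)$. ∎
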